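# Quadrature Rules for Stochastic Composite Optimization: Variance Reduction, Acceleration, and Their Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-reduced methods exploit one particular structure of an expectation: a finite sum, possibly with random perturbations. In this paper, we determine how much an arbitrary structure is worth. If $\mathsf I(\delta)$ samples are needed to integrate the gradients with relative accuracy $\delta$, we show that the complexity of smooth convex minimization is governed by $\sup_{T\ge1}T\,\mathsf I(T^2/\kappa)$, where $\kappa$ is the condition number. More precisely, (i) we turn any family of quadrature rules into an accelerated algorithm that attains this quantity up to a factor $\kappa^{o(1)}$, and up to a constant in several important cases; (ii) we prove the corresponding lower bound for all randomized algorithms. Finally, we apply the result to smooth data augmentation, where it replaces the usual $1/\varepsilon$ noise term by a smaller, optimal power of $1/\varepsilon$.

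## 1. Introduction

This paper is about convex composite problems whose smooth part is an expectation:

$$\min_{x\in\mathbb R^p}\ \{F(x):=f(x)+\psi(x)\}\qquad\text{with}\qquad f(x)=\mathbb E_\rho[\tilde f(x,\rho)].\tag{1}$$

Here $f$ is convex and $L$-smooth, and $\psi$ is a known proper closed convex function. We write $\mu\ge0$ for the strong convexity constant of $F$. The terms $\tilde f(\cdot,\rho)$ need not be convex.

When nothing is known about the dependence on $\rho$, accelerated stochastic gradient descent is optimal (Lan, 2012). When $\rho$ takes $n$ equally likely values, variance reduction gives linear convergence. The complexity is then $(n+\sqrt{nL/\mu})\log(1/\varepsilon)$ for convex terms (Allen-Zhu, 2017) and $(n+n^{3/4}\sqrt{L/\mu})\log(1/\varepsilon)$ for general terms (Allen-Zhu, 2018a). Lower bounds are due to Woodworth and Srebro (2016) in the first case. In the second case, Zhou and Gu (2019) and Han et al. (2021) give lower bounds under average smoothness, for restricted classes of algorithms.

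Data augmentation lies between these settings, since $\rho$ consists of an index and a perturbation (Bietti and Mairal, 2017). For convex components and perturbations of variance $\tilde\sigma^2$, Kulunchakov and Mairal (2020) obtain the complexity

$$O\Big(\big(n+\sqrt{nL/\mu}\big)\log\frac1\varepsilon+\frac{\tilde\sigma^2}{\mu\varepsilon}\Big).\tag{2}$$

The last term is optimal if the noise is outside the user's control. In data augmentation, however, the user generates the perturbations, and one of their algorithms even stores random seeds in order to replay them. The perturbations could therefore be chosen by any method of numerical integration. Enumerating a finite sum is only one such method. This raises a general question: *given how hard it is to compute the expectation, how hard is it to minimize it?*

Quadrature has often been used inside optimization methods (Homem-de-Mello, 2008; Buchholz et al., 2018; Martin and Nobile, 2021). A recent preprint (arXiv:2612.30759) attains the optimal integration rate by stochastic approximation when the dependence on $\rho$ is Lipschitz. These works treat particular rules or classes. We know of no general answer for convex problems that accounts for acceleration.

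To state ours, let $\mathsf I(\delta)$ be the number of samples needed to integrate with relative accuracy $\delta$, and define

$$\mathsf W(\delta):=\sup_{T\ge1}\ T\cdot\mathsf I(T^2\delta).\tag{3}$$

Let $\kappa=L/\mu$ if $\mu>0$, and $\kappa=LR^2/\varepsilon$ if $\mu=0$, where $R$ bounds the distance to a solution. Running an accelerated method with accurate gradients costs about $\sqrt\kappa\,\mathsf I(1/\kappa)$. We show that the true cost is $\mathsf W(1/\kappa)$. Our contributions are the following.

- We give a generic algorithm that attains $\mathsf W$ up to a factor $\exp(O(\sqrt{\log\kappa}))$. It needs a bound on the size of the sampled gradients only at the optimum.
- We prove that $\mathsf W$ is a lower bound, up to universal constants, for every structure on a finite sample space. No restriction is placed on the algorithm. The same formula characterizes deterministic algorithms.
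- We deduce a threshold. If $\mathsf I(\delta)\asymp\delta^{-\alpha}$ and $\mu=0$, the optimal exponent of $1/\varepsilon$ is $\max(\alpha,1/2)$. For $\alpha>1/2$, the whole minimization costs only a constant times the computation of *one* accurate gradient.
- For perturbations with $d$ parameters and $r$ bounded derivatives, the optimal noise term is $n\,(\sigma^2/(n\mu\varepsilon))^{d/(d+2r)}$. With one parameter and one derivative, it grows as $\varepsilon^{-1/3}$, compared with $\varepsilon^{-1}$ in (2).

Section 2 describes the framework and states the main result. Sections 3 and 4 prove the upper and lower bounds. Section 5 gives applications, and Section 6 discusses limitations.

## 2. Proposed Framework Based on Quadrature Rules

Throughout, $c$ and $C$ denote positive universal constants that may change between occurrences. For a random vector $X$, we write $\|X\|_{\rm rms}=(\mathbb E\|X\|^2)^{1/2}$.

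### 2.1 Describing the Structure by a Norm

The variable $\rho$ has a known distribution on a set $\Omega$. An *integrand* is a map $\varphi$ from $\Omega$ to a Euclidean space of any finite dimension, and $\bar\varphi$ denotes its mean. A *structure* is a norm $\|\cdot\|_{\mathcal K}$ on integrands, possibly infinite on some of them, such that:

- **(K1)** $\|A\varphi\|_{\mathcal K}\le\|A\|_{\rm op}\|\varphi\|_{\mathcal K}$ for every linear map $A$;
- **(K2)** $\|(\varphi_1,\varphi_2)\|_{\mathcal K}^2\le\|\varphi_1\|_{\mathcal K}^2+\|\varphi_2\|_{\mathcal K}^2$, where $(\varphi_1,\varphi_2)$ is the concatenation;
- **(K3)** $\|\bar\varphi\|\le\|\varphi\|_{\mathcal K}$.

The last condition is a normalization. Examples include Hölder norms, $L^q$ and Sobolev norms with $2\le q\le\infty$, and the norms of reproducing kernel Hilbert spaces.

We consider all problems (1) that have a minimizer $x^\star$ with $\|x_0-x^\star\|\le R$ for a given $x_0$, and that satisfy $\nabla f=\mathbb E_\rho\nabla\tilde f(\cdot,\rho)$ and

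$$\|\nabla\tilde f(x,\cdot)-\nabla\tilde f(y,\cdot)\|_{\mathcal K}\le L\|x-y\|\ \ \text{for all }x,y,\qquad\|\nabla\tilde f(x^\star,\cdot)\|_{\mathcal K}\le\sigma.\tag{4}$$

By (K3), $f$ is $L$-smooth. A *query* is a pair $(x,\rho)$ chosen by the algorithm, and the answer is $\tilde f(x,\rho)$ and $\nabla\tilde f(x,\rho)$. Let $N(\varepsilon)$ be the smallest number of queries with which a randomized algorithm guarantees $\mathbb E[F(\hat x)-F^\star]\le\varepsilon$ on all these problems, in every dimension.

### 2.2 The Cost of Integration

A *rule with $m$ nodes* is a map $Q\varphi=\sum_{i=1}^mw_i\varphi(\rho_i)$, whose nodes and real weights may be random but do not depend on $\varphi$. It may be biased. It has *accuracy* $\delta$ if

$$\|Q\varphi-\bar\varphi\|_{\rm rms}\le\delta\|\varphi\|_{\mathcal K}\qquad\text{for all }\varphi.$$

Let $\mathsf I(\delta)$ be the smallest number of nodes of a rule with accuracy $\delta$, and let $Q_\delta$ be such a rule. The function $\mathsf I$ is nonincreasing and vanishes for $\delta\ge1$.

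Lower bounds use a dual notion. For an integer $m\ge1$, call $\varphi$ *$(m,\delta)$-hard* if $\|\varphi\|_{\mathcal K}\le1$ and $\bar\varphi$ is at distance at least $\delta$ from the span of any set of fewer than $m$ values of $\varphi$. Let $\mathsf J(\delta)$ be the supremum of those $m$ for which a hard integrand exists, with $\mathsf J(\delta)=0$ if there is none.

**Proposition 1 (Duality).** *If $\Omega$ is finite, then $\mathsf I(2\delta)\le\mathsf J(\delta)\le\mathsf I(\delta/2)$.*

The proof is in Appendix B.1. No constant in this paper depends on $|\Omega|$, so finite sets cover all perturbations generated from a finite seed. For the continuous example of Section 5, we bound $\mathsf J$ directly. We will also see in Section 4 that adaptive or nonlinear integration methods are no better than rules.

### 2.3 Main Result

**Theorem 2 (Complexity of optimization in terms of integration).** *Consider any structure on a finite set $\Omega$. Assume that $\sigma\ge LR$ and $\kappa\ge1$, and let $\Gamma=C\exp(C\sqrt{\log\kappa})$. If $\mu=0$, then*

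$$c\Big[\mathsf I\Big(\frac{C\varepsilon}{\sigma R}\Big)+\mathsf W\Big(\frac C\kappa\Big)\Big]\ \le\ N(\varepsilon)\ \le\ \mathsf I\Big(\frac{c\varepsilon}{\sigma R}\Big)+\Gamma\,\mathsf W\Big(\frac c\kappa\Big).\tag{5}$$

*If $\mu>0$ and $\varepsilon\le\mu R^2/200$, then, with $S=\lceil\frac12\log_2(\mu R^2/\varepsilon)\rceil$,*

$$c\Big[\mathsf I\Big(\frac{C\sqrt{\mu\varepsilon}}{\sigma}\Big)+S\,\mathsf W\Big(\frac C\kappa\Big)\Big]\ \le\ N(\varepsilon)\ \le\ \sum_{k=0}^S\mathsf I\Big(\frac{c\,2^k\sqrt{\mu\varepsilon}}{\sigma}\Big)+S\,\Gamma\,\mathsf W\Big(\frac c\kappa\Big).\tag{6}$$

The theorem follows from Proposition 1 and Theorems 6 and 10 below. When $\mathsf I$ follows a power law, the sum in (6) is of the order of its first term.

## 3. Accelerated Algorithms with Nested Variance Reduction

The algorithm is a hierarchy of proximal subproblems. A subproblem with regularization $\lambda$ receives an anchor gradient from its parent. It then needs only gradient *differences*, with relative accuracy about $\lambda/L$. Strongly regularized subproblems are solved often, but they use cheap rules.

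Several ingredients are known. One level is the accelerated extragradient iteration of Monteiro and Svaiter (2013), which Kovalev et al. (2022) applied to a convex objective with a nonconvex summand. Subproblems are used as in Catalyst (Lin et al., 2018), and gradient errors are handled as in Schmidt et al. (2011). Small residuals come from increasing regularization (Allen-Zhu, 2018b; Lan et al., 2023). The recursion is related to recursive preconditioning (Spielman and Teng, 2014), multilevel Monte Carlo (Giles, 2008) and nested variance reduction (Zhou et al., 2018).

### 3.1 A Generic Accelerated Iteration

We estimate $\nabla f(y)-\nabla f(z)$ by

$$G_\delta(y,z)=Q_\delta\big[\nabla\tilde f(y,\cdot)-\nabla\tilde f(z,\cdot)\big],$$

with a fresh draw of the rule each time. This costs $2\mathsf I(\delta)$ queries. Conditionally on the past, its rms error is at most $\delta L\|y-z\|$.

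Given an anchor point $z$, a vector $s$ and $\Lambda>0$, define

$$\Phi(x)=F(x)+\langle s-\nabla f(z),x\rangle+\tfrac\Lambda2\|x-z\|^2,\tag{7}$$

and let $y^\star$ be its minimizer. A *$\Lambda$-solver* is a randomized procedure that maps any $(z,s)$ to a point $y$ and a subgradient $\psi'(y)\in\partial\psi(y)$ such that

$$r:=s+\nabla f(y)-\nabla f(z)+\psi'(y)+\Lambda(y-z)\qquad\text{satisfies}\qquad\|r\|_{\rm rms}\le\tfrac\Lambda5\|y^\star-z\|.$$

Since $r\in\partial\Phi(y)$, strong convexity gives $\|y-y^\star\|\le\|r\|/\Lambda$. Therefore

$$\|r\|_{\rm rms}\le\tfrac\Lambda4\|y-z\|_{\rm rms}.\tag{8}$$

The point $y^\star$ is a Lipschitz function of $(z,s)$. Square-integrable random inputs thus give square-integrable outputs, and (8) holds for them by conditioning.

When $\Lambda\ge6L$, the step $y=\operatorname{Prox}_{\psi/\Lambda}[z-s/\Lambda]$ is a $\Lambda$-solver that makes no query. Indeed, here $r=\nabla f(y)-\nabla f(z)$, so that $\|r\|\le L(\|y^\star-z\|+\|r\|/\Lambda)$.

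We use solvers to minimize functions of the form

$$H=h+\psi,\qquad h(x)=f(x)+\langle b,x\rangle+\tfrac\nu2\|x\|^2+\text{const},\qquad0\le\nu\le\Lambda/4.$$

**Lemma 3 (Key relation).** *Call a $\Lambda$-solver on the input $(w,\nabla h(w)+\xi)$. Let $g=\nabla h(y)+\psi'(y)$ and $\Delta=y-w$. Then*

$$\mathbb E\Big[\|g\|^2+2\Lambda\langle g,\Delta\rangle+\tfrac{\Lambda^2}2\|\Delta\|^2\Big]\le2\,\mathbb E\|\xi\|^2.\tag{9}$$

*Proof.* We have $g+\Lambda\Delta=r+\nu\Delta-\xi$. By (8), its rms norm is at most $\frac\Lambda2\|\Delta\|_{\rm rms}+\|\xi\|_{\rm rms}$. Hence $\mathbb E\|g+\Lambda\Delta\|^2\le\frac{\Lambda^2}2\mathbb E\|\Delta\|^2+2\mathbb E\|\xi\|^2$, and we expand the left side. ∎

Let $\hat\nabla h$ denote an estimate of $\nabla h$. Set $A_k=k^2/(4\Lambda)$, $a_k=A_k-A_{k-1}$ and $v_0=x_0$. For $k=1,\dots,K$, perform

$$\boxed{\begin{aligned}w_k&=(A_{k-1}x_{k-1}+a_kv_{k-1})/A_k,\\(x_k,\psi'(x_k))&=\Lambda\text{-solver}\big(w_k,\hat\nabla h(w_k)\big),\\v_k&=v_{k-1}-a_k\big(\hat\nabla h(x_k)+\psi'(x_k)\big).\end{aligned}}\tag{A}$$

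In the next statement, $b$, $x_0$ and the minimizer $u$ may be square-integrable random variables determined before the run.

**Proposition 4 (Acceleration with biased estimates).** *Let $u$ minimize $H$, with $\|x_0-u\|_{\rm rms}\le D$. Assume that $\hat\nabla h(y)$ has rms error at most $\omega$ at every point $y$ that is determined by the past and satisfies $\|y-u\|_{\rm rms}\le8D$. If $\omega\le\Lambda D/K^2$, then*

$$\mathbb E[H(x_K)-H(u)]\le8\Lambda D^2/K^2.$$

*Proof.* Let $P_k^2=\mathbb E[2A_k(H(x_k)-H(u))+\|v_k-u\|^2]$, where the first term is absent for $k=0$. We prove by induction that

$$P_k\le D+4A_k\omega\qquad\text{and}\qquad\|x_k-u\|_{\rm rms}\le8D.$$

Both hold for $k=0$, and $D+4A_k\omega\le2D$ for $k\le K$.

Assume that they hold at $k-1$. Then $\|w_k-u\|_{\rm rms}\le8D$, so the estimate at $w_k$ has error at most $\omega$. Let $g_k=\nabla h(x_k)+\psi'(x_k)$ and $\Delta_k=x_k-w_k$. By convexity,

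$$A_kH(x_k)-A_{k-1}H(x_{k-1})-a_kH(u)\le A_k\langle g_k,\Delta_k\rangle+a_k\langle g_k,v_{k-1}-u\rangle.$$

Define $\bar P_k$ like $P_k$, with $v_{k-1}-a_kg_k$ in place of $v_k$. Expanding the square gives

$$\bar P_k^2\le P_{k-1}^2+\mathbb E\big[2A_k\langle g_k,\Delta_k\rangle+a_k^2\|g_k\|^2\big].$$

We have $a_k^2\le A_k/\Lambda\le4a_k^2$. Multiplying (9) by $A_k/\Lambda$ then yields

$$\bar P_k^2+\tfrac{k^2}8\mathbb E\|\Delta_k\|^2\le P_{k-1}^2+8a_k^2\omega^2\le(P_{k-1}+3a_k\omega)^2\le4D^2.$$

In particular, $\|\Delta_k\|_{\rm rms}\le6D/k$, and so $A_k\|\Delta_k\|_{\rm rms}\le6a_kD$. The identity

$$A_k(x_k-u)=A_{k-1}(x_{k-1}-u)+a_k(v_{k-1}-u)+A_k\Delta_k$$

now gives $\|x_k-u\|_{\rm rms}\le8D$. The estimate at $x_k$ therefore has error at most $\omega$. By Minkowski's inequality, $P_k\le\bar P_k+a_k\omega\le P_{k-1}+4a_k\omega$, which completes the induction. The result follows from $P_K\le2D$. ∎

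### 3.2 From One Level to the Next

The next step loses only a constant factor in the number of calls. This matters because the loss is compounded across levels.

**Proposition 5 (Recursive construction of solvers).** *Let $B=\Lambda/\lambda\ge8$. From a $\Lambda$-solver that makes at most $N_\Lambda$ queries, one can build a $\lambda$-solver that makes at most*

$$C\sqrt B\,\Big[N_\Lambda+\mathsf I\Big(\frac{c\lambda}{L\sqrt B}\Big)\Big]\quad\text{queries.}$$

*Proof.* Fix $(z,s)$. Let $\Phi$ be the function (7) with parameter $\lambda$, and let $u_0$ be its minimizer. We estimate the gradient of its smooth part by

$$s+G_\delta(y,z)+\lambda(y-z),\qquad\text{where}\quad\delta=\frac{\lambda}{4\cdot10^9\,L\sqrt B}.$$

Put $\lambda_i=16^i\lambda$, and let $\ell$ be the largest index with $\lambda_\ell\le\Lambda/8$. The procedure has stages $i=0,\dots,\ell$. Stage $i$ runs (A) for $K_i=\lceil10^4\,2^{-i}\sqrt B\rceil$ iterations and returns $y_i$.

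- Stage $0$ works on $H_0=\Phi$, starting from $z$.
- Stage $i\ge1$ works on $H_i=\Phi+\frac{\lambda_i}2\|\cdot-y_{i-1}\|^2$, starting from $y_{i-1}$.
- Finally, we call the $\Lambda$-solver once at $y_\ell$, with the gradient estimate for $\Phi$, and return its output.

In every stage $\nu\le\Lambda/4$. Since $4^\ell\le\sqrt B$, we have $K_i\le2\cdot10^4\,2^{-i}\sqrt B$, which gives the query count.

For the analysis, let $D=\|u_0-z\|$ and $\tau=\lambda D/60$, and let $u_i$ minimize $H_i$. The vectors $q_0=0$ and $q_i=\lambda_i(y_{i-1}-u_i)$ belong to $\partial\Phi(u_i)$. We claim that, for $i\le\ell$,

$$\|q_i\|_{\rm rms}\le(1-2^{-i})\tau\qquad\text{and}\qquad\lambda_{i+1}\|y_i-u_i\|_{\rm rms}\le2^{-i-1}\tau.\tag{10}$$

Assume (10) for all smaller indices. For $i\ge1$, Lemma 14 in Appendix A gives $\|q_i\|\le\|q_{i-1}\|+\lambda_i\|y_{i-1}-u_{i-1}\|$, which proves the first inequality. Stage $i$ therefore starts within rms distance $D_i:=16^{-i}D$ of $u_i$.

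Moreover, $\|u_j-u_{j-1}\|_{\rm rms}\le2\tau/\lambda_j$ for $1\le j\le i$, so $\|u_i-z\|_{\rm rms}\le2D$. A point within $8D_i$ of $u_i$ is thus within $10D$ of $z$. The estimation error at such a point is at most

$$\omega:=10\,\delta LD\le\frac{4^{-i}\lambda D}{4\cdot10^8}\le\frac{\Lambda D_i}{K_i^2}.$$

Proposition 4 applies. As $H_i$ is $\lambda_i$-strongly convex,

$$\lambda_{i+1}\|y_i-u_i\|_{\rm rms}\le16\lambda_i\cdot\frac{4D_i\sqrt{\Lambda/\lambda_i}}{K_i}\le\frac{64}{10^4}\,2^{-i}\lambda D\le2^{-i-1}\tau.$$

This proves (10).

For the last call, use the notation of Lemma 3 with $H=\Phi$ and $w=y_\ell$. Then $g$ is the residual that a $\lambda$-solver must control. With $t=y_\ell-u_\ell$, the monotonicity of $\partial\Phi$ reads $\langle g-q_\ell,\Delta+t\rangle\ge0$. Young's inequality then gives

$$-2\Lambda\langle g,\Delta\rangle\le\tfrac12\|g\|^2+\tfrac{\Lambda^2}2\|\Delta\|^2+3\Lambda^2\|t\|^2+3\|q_\ell\|^2.$$

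Combining this with (9), we obtain

$$\mathbb E\|g\|^2\le6\Lambda^2\mathbb E\|t\|^2+6\,\mathbb E\|q_\ell\|^2+4\omega^2.$$

Since $\Lambda<8\lambda_{\ell+1}$, (10) gives $\Lambda\|t\|_{\rm rms}\le4\tau$. We also have $\omega\le\tau$. Hence $\|g\|_{\rm rms}\le\sqrt{106}\,\tau\le\lambda D/5$. ∎

### 3.3 Convergence Analysis

**Theorem 6 (Upper bound).** *The upper bounds in (5) and (6) hold for every $\Omega$ and every $\sigma\ge0$. Suppose in addition that, for some $M$, some $\alpha>1/2$ and some $\delta_1\ge1/\kappa$,*

$$\mathsf I(\delta)\le M\min\{1,(\delta_1/\delta)^\alpha\}\qquad\text{for all }\delta\ge c/\kappa.\tag{11}$$

*Then $\Gamma\,\mathsf W(c/\kappa)$ may be replaced by $C_\alpha M\sqrt{\kappa\delta_1}$, where $C_\alpha$ depends only on $\alpha$.*

*Proof.* We first describe a run that starts with $\|x_0-x^\star\|_{\rm rms}\le R$ and reaches the expected error $\lambda_0R^2$, for a given $\lambda_0\le L$. In this description, $\kappa=L/\lambda_0$.

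Choose $\lambda_1,\dots,\lambda_J$ such that $\lambda_{j+1}\ge8\lambda_j$ for $j\ge0$ and $\lambda_J\ge6L$. Starting from the proximal step, Proposition 5 builds solvers for $\lambda_{J-1},\dots,\lambda_1$. Run (A) on $H=F$ with $\Lambda=\lambda_1$ and $K=\lceil\sqrt{8\lambda_1/\lambda_0}\rceil$, using the estimates

$$\hat\nabla f(y)=Q_{\delta_0}\big[\nabla\tilde f(x_0,\cdot)\big]+G_\delta(y,x_0),\qquad\delta_0=\frac{\lambda_0R}{30(\sigma+LR)},\qquad\delta=\frac{\lambda_0}{270L}.$$

The first term is computed only once.

Within rms distance $8R$ of $x^\star$, the error is at most $\delta_0(\sigma+LR)+9\delta LR=\lambda_0R/15$, which is at most $\lambda_1R/K^2$. Proposition 4 gives the error $\lambda_0R^2$. Unrolling Proposition 5, the number of queries is at most

$$\mathsf I\Big(\frac{c\lambda_0R}\sigma\Big)+C\sqrt{\frac{\lambda_1}{\lambda_0}}\ \mathsf I\Big(\frac c\kappa\Big)+\sum_{j=1}^{J-1}C^{j+1}\sqrt{\frac{\lambda_{j+1}}{\lambda_0}}\ \mathsf I\Big(\frac{c\lambda_j}L\sqrt{\frac{\lambda_j}{\lambda_{j+1}}}\Big).\tag{12}$$

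In general, take $\lambda_j=B^j\lambda_0$ with $B=8\exp(\sqrt{\log6\kappa})$ and $J=\lceil\sqrt{\log6\kappa}\rceil$. By (3), we have $\mathsf I(cB^{j-1/2}/\kappa)\le B^{1/4-j/2}\,\mathsf W(c/\kappa)$. The terms of (12) after the first thus add up to at most $C^{J+1}B^{3/4}\,\mathsf W(c/\kappa)\le\Gamma\,\mathsf W(c/\kappa)$.

Under (11), take instead $\lambda_j=B^jL\delta_1$ for $j\ge1$, where the constant $B\ge8$ satisfies $B^{\alpha-1/2}\ge2C$. The $j$-th term of the sum is at most

$$C^{j+1}B^{(j+1)/2}\,(cB^{j-1/2})^{-\alpha}\,M\sqrt{\kappa\delta_1}.$$

These bounds decrease geometrically, and the second term of (12) is at most $C\sqrt B\,M\sqrt{\kappa\delta_1}$.

For $\mu=0$, one run with $\lambda_0=\varepsilon/R^2$ suffices. For $\mu>0$, a run with $\lambda_0=\mu/8$ halves the bound on the rms distance to $x^\star$. We perform such runs with radii $2^k\sqrt{\varepsilon/\mu}$ for $k=S,\dots,0$. ∎

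## 4. Lower Bounds for Randomized Algorithms

The term $T\,\mathsf I(T^2/\kappa)$ suggests a chain of $T$ links, each hidden behind one hard integral. The difficulty is that a few samples already reveal something about each link. An algorithm might use this partial information to work on all links at once. For nonconvex finite sums, Peng et al. (2026) address a related difficulty.

Our construction represents the $t$-th link by a $t$-fold tensor product. The factors that an algorithm can produce must then appear in chronological order, and this constraint allows an exact computation.

### 4.1 Three Lemmas

**Lemma 7 (Normalization).** *If an $(m,\delta)$-hard integrand exists, then there are an integrand $\varphi$ and a unit vector $u$ such that $\|\varphi\|_{\mathcal K}\le1$, $\bar\varphi=\delta u$, and the projection of $u$ on the span of any fewer than $m$ values of $\varphi$ has squared norm at most $1/2$.*

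*Proof.* Let $\chi$ be hard and let $u=\bar\chi/\|\bar\chi\|$. Let $A$ be the identity on $u^\perp$ and multiply $u$ by $\delta/\|\bar\chi\|\le1$. Set $\varphi=A\chi$.

Take $y$ in the span of fewer than $m$ values of $\chi$, and write $y=a\bar\chi+y'$ with $y'\perp u$. Hardness gives $\|y'\|\ge|a|\delta$. Since $Ay=a\delta u+y'$, we get $\langle Ay,u\rangle^2\le\frac12\|Ay\|^2$. ∎

For vectors $y_1,\dots,y_N$ in a Euclidean space $E$, let $W_{k,t}\subset E^{\otimes t}$ be the span of the products

$$y_{j_1}\otimes\dots\otimes y_{j_t}\qquad\text{with}\qquad j_1<\dots<j_t\le k.$$

By convention, $W_{k,0}=\mathbb R$ for $k\ge0$, and $W_{k,t}=\{0\}$ for $k<0$.

**Lemma 8 (Key lemma for ordered products).** *Let $u$ be a unit vector whose projection on the span of any fewer than $m$ of the $y_j$ has squared norm at most $1/2$. Then*

$$\operatorname{dist}(u^{\otimes t},W_{N,t})^2\ge\tfrac12\qquad\text{for all }t>2N/m.$$

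*Proof.* Let $\pi_{k,t}$ be the squared norm of the projection of $u^{\otimes t}$ on $W_{k,t}$. For fixed $t$, these spaces increase with $k$. Let $D_j$ be the orthogonal complement of $W_{j-1,t}$ in $W_{j,t}$. Then

$$W_{k,t+1}=\sum_{i=1}^kW_{i-1,t}\otimes y_i=\bigoplus_{j=0}^kD_j\otimes\operatorname{span}(y_{j+1},\dots,y_k),$$

and the last sum is orthogonal. It follows that

$$\pi_{k,t+1}=\sum_{j=0}^k(\pi_{j,t}-\pi_{j-1,t})\,\gamma_{j,k},$$

where $\gamma_{j,k}$ is the squared norm of the projection of $u$ on $\operatorname{span}(y_{j+1},\dots,y_k)$. We always have $\gamma_{j,k}\le1$, and $\gamma_{j,k}\le1/2$ when $j>k-m$. Therefore

$$\pi_{k,t+1}\le\tfrac12\big(\pi_{k,t}+\pi_{k-m,t}\big).$$

By induction on $t$, we obtain $\pi_{k,t}\le\mathbb P[\operatorname{Bin}(t,\frac12)\le k/m]$. For $k=N$, this probability is at most $1/2$ when $N/m<t/2$. ∎

The third lemma reduces arbitrary algorithms to linear spans. It uses the classical random rotation argument, in a form close to the block Krylov reduction of Chewi et al. (2023).

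Let $\mathcal H$ be a Euclidean space. For each $\rho$, let $\mathcal A_\rho$ be a symmetric operator on $\mathcal H$ and let $b_\rho\in\mathcal H$. A sequence $\rho_1,\dots,\rho_N$ defines the subspaces

$$V_0=\{0\},\qquad V_k=V_{k-1}+\mathcal A_{\rho_k}V_{k-1}+\mathbb R\,b_{\rho_k}.$$

Set $M=2(N+1)\dim\mathcal H$ and $p=M\dim\mathcal H$. Let $U$ be a uniformly random linear isometry from $\mathbb R^p$ onto the space of matrices with $M$ columns in $\mathcal H$, and define

$$\tilde f_U(x,\rho)=\tfrac12\langle Ux,\mathcal A_\rho Ux\rangle-\langle b_\rho e_1^\top,Ux\rangle.\tag{13}$$

**Lemma 9 (Random rotations).** *Suppose that $z^\star\in\mathcal H$ satisfies $\operatorname{dist}(z^\star,V_N)\ge D$ for every sequence $\rho_1,\dots,\rho_N$. Then the output $\hat x$ of any randomized algorithm making $N$ queries to (13) satisfies*

$$\mathbb E\|U\hat x-z^\star e_1^\top\|^2\ge D^2/2.$$

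*Proof.* Fix the internal randomness of the algorithm. Let $(x_k,\rho_k)$ be the queries, and let $x_{N+1}=\hat x$. Put $X_k=Ux_k$ and $Y_k=\mathcal A_{\rho_k}X_k-b_{\rho_k}e_1^\top$. The $k$-th gradient is $U^\top Y_k$, and the $k$-th value is a function of $(X_k,\rho_k)$.

The pairs $(x_j,X_j)$ and $(U^\top Y_j,Y_j)$ for $j<k$ determine $x_k$. Every isometry that matches these pairs produces the same history. By invariance of the Haar measure, $U$ is conditionally uniform among those isometries.

Let $Z_{k-1}=\operatorname{span}\{X_j,Y_j:j<k\}$. Then $X_k$ is an element of $Z_{k-1}$ plus a multiple of a uniform unit vector of $Z_{k-1}^\perp$. We may generate this unit vector by projecting and normalizing a fresh standard Gaussian matrix $\Xi_k$. Thus $X_k\in Z_{k-1}+\mathbb R\,\Xi_k$.

Let $\Sigma\subset\mathbb R^M$ be the span of the rows of $\Xi_1,\dots,\Xi_{N+1}$. It is a uniformly random subspace of dimension $M/2$. The space $\mathcal Z$ of matrices with rows in $\Sigma$ is invariant under every $\mathcal A_\rho$. By induction,

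$$X_k\in V_{k-1}e_1^\top+\mathcal Z\qquad\text{and}\qquad Y_k\in V_ke_1^\top+\mathcal Z.$$

Let $e'$ be the projection of $e_1$ on $\Sigma^\perp$. For some $z\in V_N$, we have $(X_{N+1}-z^\star e_1^\top)e'=\|e'\|^2(z-z^\star)$. Hence $\|X_{N+1}-z^\star e_1^\top\|\ge D\|e'\|$. Finally, $\mathbb E\|e'\|^2=1/2$. ∎

Taking $\mathcal A_\rho=0$, $b_\rho=\varphi(\rho)$ and $z^\star=\bar\varphi$ for a hard $\varphi$ justifies a claim of Section 2.2. Any integration method using fewer than $\mathsf J(\delta)$ samples has worst-case rms error at least $\delta/\sqrt2$, even if it is adaptive and nonlinear.

### 4.2 From a Hard Integral to a Hard Objective

**Theorem 10 (Lower bound).** *Consider any structure on any set $\Omega$, and let $\sigma\ge LR$. If $\mu>0$ and $\varepsilon\le\mu R^2/200$, then*

$$N(\varepsilon)\ge\max\Big\{\mathsf J\Big(\frac{3\sqrt{\mu\varepsilon}}\sigma\Big),\ \ \frac14\log\Big(\frac{\mu R^2}{64\,\varepsilon}\Big)\,\sup_{T\ge1}\,T\,\mathsf J\Big(\frac{20\,T^2\mu}L\Big)\Big\}.\tag{14}$$

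*For the class with $\mu=0$, the same bound holds with $200\,\varepsilon/R^2$ in place of $\mu$.*

*Proof.* The last claim follows from the first by inclusion of classes. In both constructions below, $x_0=0$.

*The first term.* Let $\delta=3\sqrt{\mu\varepsilon}/\sigma$, and suppose that $N<\mathsf J(\delta)$. Take $\varphi$ and $u$ from Lemma 7 with $m=N+1$. Use (13) with $\mathcal A_\rho=0$ and $b_\rho=\sigma\varphi(\rho)$, and let $\psi=\frac\mu2\|\cdot\|^2$. Condition (4) holds by (K1).

The minimizer satisfies $Ux^\star=z^\star e_1^\top$ with $z^\star=\sigma\delta u/\mu$, whose norm is $3\sqrt{\varepsilon/\mu}\le R$. Lemma 7 gives $\operatorname{dist}(z^\star,V_N)^2\ge\|z^\star\|^2/2$. By Lemma 9, the expected error is at least $\mu\|z^\star\|^2/8>\varepsilon$.

*The second term: construction.* Fix $T\ge1$, let $\delta=20T^2\mu/L$, and take an integer $1\le m\le\mathsf J(\delta)$. Let $\varphi:\Omega\to E$ and $u$ be given by Lemma 7. Set

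$$\theta=1-\frac1{2T},\qquad t_0=\lfloor2N/m\rfloor+1,\qquad\beta=R\sqrt{1-\theta^2}.$$

Choose $\ell\ge t_0$ such that $\theta^{2\ell+2}\le\theta^{2t_0}/2$, and let

$$\mathcal H=\bigoplus_{t=0}^\ell E^{\otimes t}.$$

This is a truncated Fock space, as used in free probability. Let $\mathbf 1$ be the unit vector of level $0$, and let $\Pi$ be the projection on level $\ell$. For $y\in E$, let $\mathcal S(y)$ map $z$ to $z\otimes y$ on the levels $t<\ell$, and vanish on level $\ell$. Define

$$\mathcal A(y)=\langle y,u\rangle\big((1+\theta^2)\,\mathrm{Id}-\theta^2\Pi\big)-\theta\big(\mathcal S(y)+\mathcal S(y)^\top\big).$$

This operator is linear in $y$, and $\|\mathcal A(y)\|_{\rm op}\le4\|y\|$. We use (13) with $\psi=0$ and

$$\mathcal A_\rho=\tfrac L5\,\mathcal A(\varphi(\rho)),\qquad b_\rho=\tfrac L5\,\beta\,\langle\varphi(\rho),u\rangle\,\mathbf 1.$$

Their means are $\frac{L\delta}5\mathcal A(u)$ and $\frac{L\delta}5\beta\mathbf 1$.

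*The instance belongs to the class.* For $z=(z_0,\dots,z_\ell)$ in $\mathcal H$,

$$2\langle z,\mathcal S(u)z\rangle\le\sum_{t<\ell}\big(\|z_t\|^2+\|z_{t+1}\|^2\big)\le2\|z\|^2-\|z_\ell\|^2.$$

It follows that $\langle z,\mathcal A(u)z\rangle\ge(1-\theta)^2\|z\|^2+(\theta-\theta^2)\|z_\ell\|^2$. Thus $f$ is strongly convex with constant $\frac{L\delta}5(1-\theta)^2=\mu$.

A level-by-level computation shows that $\mathcal A(u)z^\star=\beta\mathbf 1$ for

$$z^\star=\beta\sum_{t=0}^\ell\theta^t\,u^{\otimes t}.$$

Hence $Ux^\star=z^\star e_1^\top$ and $\|x^\star\|\le R$.

The difference $\nabla\tilde f_U(x,\cdot)-\nabla\tilde f_U(x',\cdot)$ is the image of $\varphi$ under a linear map of norm at most $\frac45L\|x-x'\|$. Likewise, $\nabla\tilde f_U(x^\star,\cdot)$ is its image under a map of norm at most $\frac L5(4R+\beta)\le\sigma$. So (4) follows from (K1).

*The instance is hard.* Fix $\rho_1,\dots,\rho_N$ and put $y_j=\varphi(\rho_j)$. The operator $\mathcal S(y_k)$ appends the factor $y_k$ to a product. Its transpose removes the last factor, up to a scalar, and the rest of $\mathcal A(y_k)$ rescales each level. By induction, $V_k\subset\bigoplus_tW_{k,t}$. Lemma 8 then gives

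$$\operatorname{dist}(z^\star,V_N)^2\ge\frac{\beta^2}2\sum_{t=t_0}^\ell\theta^{2t}\ge\frac{R^2}4\,\theta^{2t_0}.$$

We now apply Lemma 9 and strong convexity, and use $\theta\ge\max(1/2,e^{-1/T})$:

$$\mathbb E[F(\hat x)-F^\star]\ge\frac{\mu R^2}{16}\,\theta^{2t_0}\ge\frac{\mu R^2}{64}\exp\Big(-\frac{4N}{mT}\Big).$$

This holds on average over $U$, hence for some $U$. Solving for $N$ gives (14). ∎

The same formula describes deterministic algorithms, with a simpler proof that is given in Appendix B.2.

**Theorem 11 (Deterministic algorithms).** *Define $\mathsf I$ and $\mathsf W$ with deterministic rules, and $N(\varepsilon)$ with deterministic algorithms. Then (5) holds for $\mu=0$ and $\kappa\ge1$, for every $\Omega$ and every $\sigma\ge0$.*

## 5. Applications

### 5.1 Finite Sums with and without Perturbations

In the table below, distributions are uniform, $0<\tau\le1$, and $\delta$ and $1/\kappa$ are below a small constant. In the last row, $\rho$ consists of an index $i$ and a seed from a sufficiently large finite set, and $\varphi_i$ is the restriction of $\varphi$ to the index $i$.

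| Structure | $\lVert\varphi\rVert_{\mathcal K}^2$ | Order of $\mathsf I(\delta)$ | Order of $\mathsf W(1/\kappa)$ |
|---|---|---|---|
| Finite sum | $\max_i\lVert\varphi(i)\rVert^2$ or $\frac1n\sum_i\lVert\varphi(i)\rVert^2$ | $\min(n,\delta^{-2})$ | $\min(\kappa^2,\ n^{3/4}\sqrt\kappa)$ |
| Similar terms | $\lVert\bar\varphi\rVert^2+\tau^{-2}\operatorname{Var}\varphi$ | $1+\min(n,\tau^2\delta^{-2})$ | $\sqrt\kappa+\min(\tau^2\kappa^2,\ n^{3/4}\sqrt{\tau\kappa})$ |
| Perturbed sum | $\frac1n\sum_i\big(\lVert\bar\varphi_i\rVert^2+\tau^{-2}\operatorname{Var}\varphi_i\big)$ | $\min(n,\delta^{-2})+\tau^2\delta^{-2}$ | $\min(\kappa^2,\ n^{3/4}\sqrt\kappa)+\tau^2\kappa^2$ |

The upper bounds on $\mathsf I$ come from Monte Carlo sampling, enumeration and stratification by index. For the lower bounds, split the indices into $k$ groups of mass at least $1/(2k)$, and map group $j$ to the basis vector $e_j$. This integrand is $(\lfloor k/2\rfloor+1,\,1/\sqrt{8k})$-hard in the first and third rows. The terms involving $\tau$ come from multiplying it by $\tau$, with groups of seeds in the third row. The term $1$ comes from a constant integrand.

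The first row satisfies (11) with $M=2n$, $\delta_1=n^{-1/2}$ and $\alpha=2$, provided $\kappa\ge\sqrt n$. Theorems 6 and 10 then give the following result.

**Corollary 12 (Finite sums).** *Let $\mu>0$, $\sigma\ge LR$, $\kappa\ge C\sqrt n$ and $\varepsilon\le\mu R^2/200$. For either norm of the first row,*

$$N(\varepsilon)\asymp n^{3/4}\sqrt\kappa\,\log(\mu R^2/\varepsilon).$$

The upper bound recovers that of Allen-Zhu (2018a). The lower bound covers individually smooth terms and all randomized algorithms.

In the second row, the term $n^{3/4}\sqrt{\tau\kappa}$ is the communication complexity found by Lin et al. (2023). Our result shows that, up to the factor $\Gamma$, counting gradients only adds $\sqrt\kappa$ to it.

Kulunchakov and Mairal (2020) point out that their accelerated analysis does not extend to noise that is bounded only at the optimum. The third row gives such a guarantee. It comes with a term $\tau^2\kappa^2$, which Theorem 10 shows to be unavoidable in our class.

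### 5.2 Smooth Data Augmentation

Let $\Omega=\{1,\dots,n\}\times[0,1]^d$ with the uniform distribution. The $d$ parameters may describe, for instance, the angle and shift applied to an image. For an integer $r\ge1$, let $\|\varphi\|_{\mathcal K}$ be the largest Euclidean norm of any partial derivative of order at most $r$ in these parameters. Set $\alpha=2d/(d+2r)$. In this subsection, constants depend on $r$ and $d$.

**Corollary 13 (Smooth perturbations).** *Let $\sigma\ge LR$ and $\kappa\ge C\sqrt n$. If $\mu=0$, then $N(\varepsilon)$ is of order*

$$n\Big(\frac{\sigma R}{\sqrt n\,\varepsilon}\Big)^{\alpha}+n\Big(\frac\kappa{\sqrt n}\Big)^{\max(\alpha,1/2)}.$$

*If $\mu>0$ and $\varepsilon\le\mu R^2/200$, it is of order*

$$n\Big(\frac{\sigma^2}{n\mu\varepsilon}\Big)^{\frac d{d+2r}}+n\Big(\frac\kappa{\sqrt n}\Big)^{\max(\alpha,1/2)}\log\frac{\mu R^2}\varepsilon.$$

*These expressions are exact up to constants when $r<3d/2$. Otherwise, the upper bounds have an extra factor $\Gamma$ on their second term.*

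*Proof.* We adapt the classical argument of Bakhvalov (1959). Split each of the $n$ cubes into $k$ equal subcubes. On each cell, integrate exactly a polynomial interpolant with uniform error $O(k^{-r/d})$, and estimate the integral of the remainder from one independent uniform point. This rule is unbiased, has $O(nk)$ nodes, and has accuracy $O(k^{-r/d}/\sqrt{nk})$. Together with plain Monte Carlo, it gives

$$\mathsf I(\delta)\le C\min\{\delta^{-2},\ n(\sqrt n\,\delta)^{-\alpha}\}.$$

Conversely, place in each cell a smooth bump of height $ck^{-r/d}$ that points in its own coordinate direction. With at most $nk/2$ samples, the distance from the mean to their span is at least $ck^{-r/d}/\sqrt{nk}$. Hence $\mathsf J(\delta)\ge c\,n(\sqrt n\,\delta)^{-\alpha}$ for $\delta\le c/\sqrt n$.

Now apply Theorems 6 and 10. Up to constants, the supremum over $T$ is reached at $T=1$ if $\alpha\ge1/2$, and at $T^2\asymp\kappa/\sqrt n$ otherwise. If $r<3d/2$, then $\alpha>1/2$ and (11) holds with $\delta_1=1/\kappa$. ∎

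For $\mu=0$, smoothness of the augmentation improves the exponent of $\varepsilon$ until $r=3d/2$, and no further. The exponents of $\varepsilon$ in the corollary remain optimal when every term is convex. Indeed, the first construction in Theorem 10 has linear terms, and the second has convex terms when $\varphi$ is constant.

## 6. Discussion

We have reduced the complexity of accelerated variance reduction to that of numerical integration. To understand a new noise structure, it is enough to compute $\mathsf I$: a good rule yields an algorithm, and a hard integrand yields a lower bound.

The result has several limitations. First, the factor $\Gamma=\kappa^{o(1)}$ separates our bounds in general, and we do not know whether it is necessary. The constants in the recursion are also large, so the algorithm establishes a complexity rather than a practical method.

Second, the lower bound for randomized algorithms is for high dimension and assumes $\sigma\ge LR$. It does not cover the interpolation regime.

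Finally, only the mean $f$ is assumed to be convex. Our upper bounds remain valid when each term is convex, but the part involving $\mathsf W$ can then sometimes be improved, as the factor $\sqrt n$ in (2) shows. A general formula for that case remains open.

## Appendix A. A Useful Mathematical Result

**Lemma 14 (Length of a proximal step).** *Let $\Phi$ be closed and convex, let $q\in\partial\Phi(u)$, and let $\lambda>0$. Then, for all $y$,*

$$\lambda\,\|y-\operatorname{Prox}_{\Phi/\lambda}[y]\|\le\|q\|+\lambda\|y-u\|.$$

*Proof.* Let $u^+=\operatorname{Prox}_{\Phi/\lambda}[u]$. Monotonicity of $\partial\Phi$ gives $\langle q-\lambda(u-u^+),u-u^+\rangle\ge0$, so that $\lambda\|u-u^+\|\le\|q\|$. The claim follows because $\mathrm{Id}-\operatorname{Prox}_{\Phi/\lambda}$ is nonexpansive. ∎

## Appendix B. Remaining Proofs

### B.1 Proof of Proposition 1

A rule with fewer than $m$ nodes has error at least $\delta$ on an $(m,\delta)$-hard integrand. This gives $\mathsf J(\delta)\le\mathsf I(\delta/2)$.

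For the other inequality, let $m=\mathsf J(\delta)\le|\Omega|$. Let $\mathcal C$ be the set of Gram matrices $(\langle\varphi(\rho),\varphi(\rho')\rangle)_{\rho,\rho'}$ of the integrands with $\|\varphi\|_{\mathcal K}\le1$. This set is convex, by (K2) applied to $(\sqrt t\,\varphi_1,\sqrt{1-t}\,\varphi_2)$. It is bounded, by (K1) and the equivalence of norms on $\mathbb R^\Omega$.

Identify a deterministic rule with a weight vector $w\in\mathbb R^\Omega$ that has at most $m$ nonzero entries. If $P$ is the vector of probabilities, the squared error of $w$ on an integrand with Gram matrix $G$ is

$$\mathcal E(w,G)=(w-P)^\top G\,(w-P).$$

No integrand is $(m+1,\delta)$-hard, so every $G\in\mathcal C$ admits a $w$ with $\mathcal E(w,G)<\delta^2$.

Now let $G$ be in the closure $\bar{\mathcal C}$, and let $G_0$ be in the relative interior of $\mathcal C$. Then $(G+G_0)/2\in\mathcal C$ and $G_0\succeq0$, so some $w$ has $\mathcal E(w,G)<2\delta^2$. By compactness, finitely many vectors $w$ suffice for all of $\bar{\mathcal C}$. Since $\mathcal E$ is linear in $G$, the minimax theorem gives a distribution on these vectors such that $\mathbb E_w\,\mathcal E(w,G)\le2\delta^2$ for all $G\in\bar{\mathcal C}$. This is a rule with $m$ nodes and accuracy $\sqrt2\,\delta$. ∎

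### B.2 Proof of Theorem 11

The algorithm of Section 3 is deterministic when its rules are, which gives the upper bound.

For the lower bound, fix an integer $1\le m\le\mathsf I(\delta)$. We use a classical fact (see Traub et al., 1988). For every set $Z$ of fewer than $m$ points, there is a scalar $\varphi$ that vanishes on $Z$, with $\|\varphi\|_{\mathcal K}\le1$ and $\bar\varphi=\delta$.

Indeed, otherwise the mean has norm at most $\delta$ on the functions that vanish on $Z$. Extend this restriction by the Hahn–Banach theorem. The difference between the mean and the extension is then a linear combination of evaluations on $Z$. By (K1), this is a rule with accuracy $\delta$, a contradiction.

If an algorithm makes fewer than $m$ queries, answer all of them by zero and choose $\varphi$ accordingly. The algorithm cannot distinguish $\tilde f(x,\rho)=\pm\sigma\varphi(\rho)x$ on $[-R,R]$, and its error is at least $\sigma\delta R$ for one sign. Hence $N(\varepsilon)\ge\mathsf I(2\varepsilon/(\sigma R))$.

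For the second term, let $T\ge1$ be an integer and let $\eta=R/(2T^{3/2})$. For orthonormal vectors $v_1,\dots,v_T$, write $x[t]=\langle v_t,x\rangle$ and $x[0]=2T\eta$. Take $\psi=0$, $x_0=0$ and

$$\tilde f(x,\rho)=\frac L8\sum_{t=1}^T\varphi_t(\rho)\,\big(x[t-1]-x[t]-\eta\big)_+^2,$$

where $\|\varphi_t\|_{\mathcal K}\le1$ and $\bar\varphi_t=\delta$. The mean $f$ is convex and nonnegative. All values and gradients vanish at $x^\star=2T\eta\sum_tv_t$, which has norm $R$. The difference operator has norm at most $2$, so (K1) and (K2) give (4).

Consider an algorithm with $Tm-1$ queries, count its output as one more query, and divide the queries into $T$ phases of length $m$. In phase $t$, we proceed as follows.

1. Answer the first $m-1$ queries using only the terms $1,\dots,t-1$, and choose $\varphi_t$ to vanish at their values of $\rho$.
2. Choose $v_t$ orthogonal to $v_1,\dots,v_{t-1}$ and to all points queried so far, including the last one of the phase.
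3. Answer that last query using the terms $1,\dots,t$.

The answers are consistent with the final function, since every term of index larger than $t$ vanishes near the points of phase $t$.

The output satisfies $\hat x[T]=0$, so the arguments of the $T$ squares add up to $T\eta$. Therefore

$$f(\hat x)\ge\frac{L\delta}8\,T\eta^2=\frac{L\delta R^2}{32\,T^2}.$$

This gives $N(\varepsilon)\ge T\,\mathsf I(33\,T^2/\kappa)$ for every integer $T$. Rounding a real $T$ down yields $N(\varepsilon)\ge\frac12\mathsf W(33/\kappa)$. ∎
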